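# Concealed Labels Attain the Minimax Rate of a Trusted Curator under Pure One-Sided Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from concealed labels (Li et al., 2024), an annotator sees $L$ of the $K$ insensitive labels at random and answers with the true label or with "none". If the sampled set stays with the annotator, the sensitive label has one-sided differential privacy without any trusted party. We ask how much better a trusted curator could do by reading all true labels and giving the same guarantee only for the final classifier. For every hypothesis class of DS dimension $2\le d\le nL/K$, and every bound $\nu\le1/2$ on the risk of its best hypothesis, the two minimax expected 0-1 risks on $n$ examples agree up to a universal constant. We determine their order by a counting formula. Allowing the curator an additive privacy error $\delta\le n^{-2}$ gains at most a factor $O(\log\log n)$. For $L=K/2$, $\nu=0$ and $\delta=n^{-2}$, Reed–Solomon classes depending on $n$ attain this factor. The results concern total risk rather than excess risk, and they ignore computation.

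## 1 Introduction

People are often unwilling to report a label such as a diagnosis or a habit. Li, Wei, Ying, Sun and Xu [1] proposed never to ask for it. Their annotator chooses from a random set of insensitive labels, so a sensitive person's answer "none" is also given by many other people. They derived an unbiased risk estimator and an estimation error bound of order $n^{-1/2}$ for a surrogate loss. They gave no lower bound.

A lower bound for their data would limit only the learning algorithm. One could also change the questions, ask them interactively, or send the true labels to a trusted curator. In differential privacy, a curator is usually much more accurate than local randomization.

In this paper, we bound all these improvements at once, by comparing concealed labels with every procedure whose output protects the sensitive label equally well. Let $p=L/K$. Consider a class of DS dimension $2\le d\le pn$ whose best hypothesis has 0-1 risk at most $\nu\le 1/2$. Our contributions are the following:

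1. We show that concealed labels and the best curator with the same pure privacy guarantee both have minimax expected risk $\Theta\big(\nu+(d+\kappa)/(pn)\big)$. Here $\kappa$ is defined by counting the small sensitive regions of the class. The constants are universal, although large.
2. We show that approximate privacy with $\delta\le n^{-2}$ improves this risk by at most a factor $O(\log\log n)$. For $p=1/2$, $\nu=0$, $\delta=n^{-2}$ and each large $n$, we construct a class that attains this factor.
3. We show that disclosing the sampled label sets, which destroys the guarantee, removes exactly the term $\kappa$. For unions of intervals with $\nu=0$ and $p\le1/2$, this term costs a factor of order $\log(epn/d)$.

Earlier work is discussed in Section 2. The learner and the lower bounds are in Section 3, the examples are in Section 4, and Section 5 concludes. The appendices contain the deferred proofs.

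## 2 Related work

Two lines of research are closest to our question.

### 2.1 Learning with private labels

Doudalis et al. [2] introduced one-sided differential privacy and achieved it by releasing a random sample of the insensitive records. Concealed labels are the label-only form of that mechanism; see also [3]. For histograms, Doudalis et al. show that it can be worse than a curator who adds Laplace noise.

For two-sided label privacy, Chaudhuri and Hsu [4] gave lower bounds through the doubling dimension. Beimel et al. [5] showed that finite VC dimension suffices for learning. Zhao et al. [6] compared local and central rates in nonparametric models. We know of no earlier constant-factor comparison of the two models for arbitrary classes, or of a tight comparison of pure and approximate label privacy.

Our lower bounds use the packing method [7] and fingerprints in the style of Kleitman and Winston [8]. The main new step turns a mere count of hypotheses into a packing by reweighting the instances.

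### 2.2 Positive and unlabeled learning

With one insensitive label, revealed with probability $p$, the problem is positive and unlabeled learning. For noiseless labels and VC dimension $d$, Coudray et al. [9] bound the minimax risk of proper learners between the orders $d/(pn)$ and $d\log(en/d)/(pn)$. The bounds for the two-sample model [10, 11] also leave logarithmic gaps. Theorem 8 determines how much of the logarithm each class needs in the one-sample model, when improper learners are allowed. Zhivotovskiy and Hanneke [12] study the analogous question for binary Massart noise through local entropy.

Our learner combines the constrained fit of Liu et al. [10] with the majority-of-three argument of Aden-Ali et al. [13]. To handle many labels, we use the results of Hanneke et al. [14] and Pabbaraju [15] on the DS dimension. We apply them to Hamming neighborhoods of the class, an idea that Long [16] used for binary labels. The multiclass excess risk bounds of [17] contain logarithms and so do not suffice here.

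## 3 Methodology

We first define the risks to be compared. We then give the learner and prove the lower bounds.

### 3.1 Problem setup

Let $\mathcal Y=[K]\cup\{cl\}$, where $cl$ is the sensitive label. We take the instance space $\mathcal X$ countable to avoid measurability questions. The examples $(x_j,y_j)$, $j\le n$, are independent draws from $P$. Each annotator receives an independent uniform set $Y_j\subset[K]$ of size $1\le L<K$. The answer is $s_j=y_j$ if $y_j\in Y_j$, and $s_j=s_{none}$ otherwise. Put
$$p=L/K,\qquad q=1-p,\qquad \alpha=\ln(1/q),\qquad m=\lceil pn\rceil .$$
Since $\alpha\le e^\alpha-1$, we have
$$\alpha n/m\le\alpha/p\le1+\alpha. \tag{1}$$

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and write $R(f)=P(f(x)\ne y)$. A *pseudo-cube* of dimension $k$ is a nonempty subset of $\mathcal Y^k$ in which every word has, for each coordinate, a neighbor differing only there. The *DS dimension* $d$ is the largest $k$ such that the restriction of $\mathcal H$ to some $k$ points contains a pseudo-cube. **Throughout, $2\le d\le pn$ and $0\le\nu\le1/2$.**

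**Definition 1** (One-Sided Label Privacy, after [2]). A *$\delta$-curator* is a randomized map $M$ from fully labeled samples to classifiers such that
$$\Pr[M(S)\in E]\le e^{\alpha}\Pr[M(S')\in E]+\delta \tag{2}$$
for every event $E$, whenever $S'$ arises from $S$ by changing one label $cl$ to an insensitive label. The guarantee is *pure* if $\delta=0$.

We study $\inf_{\hat f}\sup_P\mathbb E R(\hat f)$, where $P$ ranges over distributions with $R(h^*)\le\nu$ for some $h^*\in\mathcal H$. The output need not belong to $\mathcal H$. We denote this minimax risk by

- $\mathcal E_{CL}$ for learners that see the pairs $(x_j,s_j)$, as the estimator of [1] does;
- $\mathcal E_{set}$ for learners that also see the sets $Y_j$;
- $\mathcal E_\delta$ for $\delta$-curators.

An insensitive person answers $s_{none}$ with probability $q$. So every learner of the first kind is a $0$-curator, and
$$\mathcal E_\delta\le\mathcal E_0\le\mathcal E_{CL}. \tag{3}$$
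Publishing $Y_j$ breaks the guarantee, because $s_{none}$ then excludes every label in $Y_j$. Our proofs for $\mathcal E_{CL}$ and $\mathcal E_\delta$ use only the probability $p$, so they also cover $K=1$ with any $p\in(0,1)$.

**Definition 2** (Concealment Number). For a sequence $z=((x_j,g_j))_{j\le N}$ in $\mathcal X\times[K]$, let $\mathcal A(z)$ be the family of sets $A\subseteq[N]$ for which some $h\in\mathcal H$ satisfies
$$h(x_j)=cl\ \ (j\in A),\qquad h(x_j)=g_j\ \ (j\notin A).$$
Points may repeat. Let $\Pi(t)$ be the largest number of $t$-element sets in $\mathcal A(z)$, over sequences of length $0\le N\le m$. Define
$$\kappa=\max\{t\ge0:\ \Pi(t)\,q^t\ge e^{25t}\}.$$

When nobody is sensitive, $t$ given people all answer "none" with probability $q^t$. Thus $\Pi(t)q^t$ is the expected number of false sensitive regions of size $t$ in the worst case. The constant 25 is not optimized.

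A set shattered by $\mathcal A(z)$ yields a pseudo-cube, so $\mathcal A(z)$ has VC dimension at most $d$. By Sauer's lemma, any $z$ of length at most $N$ satisfies
$$|\mathcal A(z)|\le(eN/b)^b\qquad\text{for all real } d\le b\le N. \tag{4}$$

Subscripts such as $z_I$ and $F_I$ denote restriction to the indices in $I$. All implicit constants are universal.

### 3.2 Risk upper bound

The learner has two stages. The first finds a classifier $g:\mathcal X\to[K]$ such that $y$ is usually $g(x)$ or $cl$. The second decides between these two labels.

**Lemma 3.** From $N-1$ fully labeled examples, some learner has expected risk at most $24\big(R(h)+(d+1)/N\big)$ for every distribution and every $h\in\mathcal H$.

**Proof Sketch.** The Hamming neighborhood of radius $u$ of the class has DS dimension $O(d+u)$. We apply the one-inclusion predictor to it. Appendix A has the proof. $\square$

In the second stage, each training example is flagged as *confirmed* or *unconfirmed*. Given $N-1$ flagged points and a test point, we use the following rule.

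1. Insert the test point at a uniform position $j\in[N]$, and form $z=((x_l,g(x_l)))_{l\le N}$.
2. Call disjoint sets $A,U\subseteq[N]$ a *candidate* if $A\in\mathcal A(z_{[N]\setminus U})$. The set $U$ holds the exceptions.
3. For $T\subseteq[N]$, let $(A_T,U_T)$ maximize $|A\cap T|-|U|$ among candidates for which all of $A\cap T$ is unconfirmed. Break ties by a fixed order.
4. Draw three independent uniform subsets $T$ of $[N]\setminus\{j\}$. Predict $cl$ if at least two of the sets $A_T$ contain $j$. Otherwise predict $g(x_j)$.

**Lemma 4.** Let $\beta=e^{-25}/16$ and $N\le m$. Suppose that examples with $y\ne g(x)$ are always unconfirmed, and that the others are independently unconfirmed with probability $q'\le\beta q$. For every $h^*\in\mathcal H$, the rule has expected risk
$$O\Big(R(h^*)+P\big(y\notin\{g(x),cl\}\big)+\frac{d+\kappa}{N}\Big).$$
If $q'=0$, the term $\kappa$ can be omitted.

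**Proof Sketch.** A union bound over false sensitive regions controls the training mistakes. The vote turns this into a risk bound without a logarithm. Appendix B has the proof. $\square$

**Theorem 5.** $\mathcal E_{CL}=O\big(\nu+\frac{d+\kappa}{pn}\big)$ and $\mathcal E_{set}=O\big(\nu+\frac d{pn}\big)$.

*Proof.* Use two disjoint parts of $\lfloor n/2\rfloor$ examples. Recall that $\mathbb E[1/(Z+1)]\le2/(\lambda n)$ for $Z\sim\mathrm{Bin}(\lfloor n/2\rfloor,\lambda)$.

Let $\sigma=P(y\ne cl)$. In the first part, each label is revealed with probability $p\sigma$. The revealed examples are independent draws from $P(\cdot\mid y\ne cl)$, under which $h^*$ has risk at most $\nu/\sigma$. Apply Lemma 3 to them and replace any prediction $cl$ by $1$. The resulting $g$ satisfies
$$\mathbb E\,P\big(y\notin\{g(x),cl\}\big)\le24\nu+48(d+1)/(pn). \tag{5}$$
This is trivial if $\sigma=0$.

In the second part, keep every example with $s=g(x)$ and flag it as confirmed. Keep each other example with probability $\beta p$ and flag it as unconfirmed. Given $(x,y)$, the probability of being kept lies in $[\beta p,2p]$. Hence the law of a kept example is within a factor $2/\beta$ of $P$ in both directions. Its flags have $q'=\beta pq/(p+\beta pq)\le\beta q$.

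Use the first $m-1$ kept examples, or all of them if there are fewer. Then $\mathbb E[1/N]\le1/m+2/(\beta pn)$. Lemma 4, applied to the law of the kept examples, and (5) give the first bound.

If the label sets are visible, keep instead the examples with $g(x)\in Y$, and confirm those with $s=g(x)$. Each example is kept with probability $p$, and $q'=0$. This gives the second bound. $\square$

### 3.3 Lower bound under pure privacy

The first two terms of the lower bound follow from standard arguments, given in Appendix C.

**Lemma 6.** For $\delta\le n^{-2}$, both $\mathcal E_\delta$ and $\mathcal E_{set}$ are at least $\max\{\nu,\ d/(64pn)\}$.

The term $\kappa$ is harder. The sets counted by $\Pi$ can cluster at many scales, so they need not form a packing.

**Lemma 7.** $\mathcal E_0\ge\kappa/(128m)$.

**Proof Sketch.** We write the sets as words and keep a subfamily whose prefix tree is nearly regular. Each coordinate gets mass proportional to the logarithm of its branching number. Under this distribution, a classifier is accurate for only a few words. Privacy forces the curator to be accurate for too many of them when nobody is sensitive. Appendix D has the proof. $\square$

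**Theorem 8.** For every class with $2\le d\le pn$ and every $\nu\le1/2$,
$$\mathcal E_0\asymp\mathcal E_{CL}\asymp\nu+\frac{d+\kappa}{pn},\qquad \mathcal E_{set}\asymp\nu+\frac d{pn}.$$

*Proof.* Combine (3), Theorem 5 and Lemmas 6 and 7, using $m\le2pn$. $\square$

The lower bound covers every annotation scheme whose output satisfies (2) with $\delta=0$, because a curator can simulate the scheme. When $\nu$ dominates the bound, the theorem does not determine the excess risk over the best hypothesis.

### 3.4 Lower bound under approximate privacy

Put $\rho=\lceil\log_2\log_2(2m)\rceil$.

**Lemma 9.** If $\delta\le n^{-2}$ and $d<\kappa/\rho$, then $\mathcal E_\delta\ge\kappa/(81920\,\rho m)$.

**Proof Sketch.** The probabilities used for Lemma 7 can be far below $\delta$, so we must relabel one point at a time. We repeatedly replace the alphabet size by its square root. In one of the $\rho$ rounds, we find many coordinates that each remain uncertain given the others. Appendix E has the proof. $\square$

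**Theorem 10.** Under the assumptions of Theorem 8 and for $\delta\le n^{-2}$,
$$\mathcal E_\delta\le\mathcal E_{CL}\le O(\rho)\,\mathcal E_\delta .$$

*Proof.* Lemmas 6 and 9 give $\mathcal E_\delta=\Omega\big(\nu+(d+\kappa/\rho)/(pn)\big)$. Compare this with (3) and Theorem 5. $\square$

## 4 Examples

In this section $\nu=0$.

### 4.1 Choice of the sensitive label

By (4), every class has $\kappa\le d\ln(em/d)/(25+\alpha)$. Now let $\mathcal H$ assign $cl$ to a union of at most $r$ intervals of $\mathbb Z$ and $1$ to the rest, so that $d=2r$. Put $k=\lfloor\ln(m/r)/(50+2\alpha)\rfloor$. If $k\ge1$, repeating each of $\lfloor m/k\rfloor$ points $k$ times gives
$$\Pi(rk)\ge\binom{\lfloor m/k\rfloor}{r}\ge(m/r)^{r/2}\ge e^{(25+\alpha)rk}.$$
Thus $\kappa\ge rk$, and
$$\mathcal E_0\asymp\mathcal E_{CL}\asymp\frac d{pn}\Big(1+\frac{\ln(pn/d)}{1+\alpha}\Big).$$

If instead the outside of one interval is sensitive, then $\Pi(t)\le t+1$ and $\kappa=0$. The risk is then $\Theta(1/(pn))$. So exchanging the two labels can change the rate, even for a curator.

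### 4.2 Size of the gain from approximate privacy

**Theorem 11.** Let $p=1/2$, $\nu=0$ and $\delta=n^{-2}$. For every large $n$ there is a class with $2\le d\le pn$ for which
$$\mathcal E_{CL}\ge\mathcal E_0=\Omega\Big(\frac{\log n\,\log\log n}n\Big),\qquad\mathcal E_\delta=O\Big(\frac{\log n}n\Big).$$

**Proof Sketch.** A hypothesis consists of $\Theta(\log\log n)$ Reed–Solomon codewords of doubling dimensions, each carrying $\Theta(\log n)$ bits. Pure privacy pays for all of them. An approximate curator releases together all the codewords that the data determine stably. Only $O(\log n)$ further bits then matter. Appendix F has the proof. $\square$

## 5 Conclusion

For classes with $2\le d\le pn$, no procedure with the privacy guarantee of concealed labels improves their minimax risk by more than a constant factor. An additive privacy error of $n^{-2}$ raises the largest possible gain to $\Theta(\log\log n)$.

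Our learner searches over restrictions of the class and discards much of its data. It remains open when the same rate can be reached efficiently and with small constants.

## A Proof of Lemma 3

We use two published facts about a set $F\subseteq\mathcal Y^N$ of DS dimension at most $k$.

- **(a)** [14], as stated in the Spanning Lemma of [15]. Functions of at most $k$ coordinates span all real functions on $F$. Hence $|F|\le\sum_{|J|=k}|F_J|$ when $k\le N$.
- **(b)** [15, Theorem 1, with the one-inclusion orientation]. There is a rule for predicting each coordinate from all the others that errs on at most $k$ coordinates of any word in $F$.

Let $F$ be the restriction of $\mathcal H$ to $N$ points. Let $F^u$ consist of the words within Hamming distance $u$ of $F$, and put $k=d+u$. We claim that $F^u$ has DS dimension less than $12k$.

Otherwise, its restriction to some $12k$ coordinates contains a pseudo-cube $Q$. Fixing some coordinates of a pseudo-cube to values that occur leaves a pseudo-cube on the others. By induction, a pseudo-cube of dimension $l$ has at least $2^l$ words. Hence $|Q_J|\le2^{-11k}|Q|$ whenever $|J|=k$.

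For a set $U$ of $u$ coordinates, consider the words of $Q$ that agree outside $U$ with a word of $F$. They have DS dimension at most $k$, since a larger pseudo-cube would have $d+1$ coordinates outside $U$. These subsets cover $Q$. Fact (a) now gives the contradiction
$$|Q|\le\binom{12k}{u}\binom{12k}{k}2^{-11k}|Q|\le\Big(\frac{(12e)^2}{2^{11}}\Big)^k|Q|<|Q|.$$

To predict coordinate $j$ of a word $v$, compute the distance $u_0$ from $v$ to $F$ on the other coordinates, and use rule (b) for $F^{u_0+1}$. If $v$ has distance $u$ from $F$, then $u_0+1\in\{u,u+1\}$. Both $F^u$ and $F^{u+1}$ contain $v$, so at most $24(d+u+1)$ coordinates are predicted wrongly.

Insert the test point at a uniform position and let $v$ be the word of all $N$ labels. Since $\mathbb Eu\le NR(h)$, averaging over the position proves the lemma. $\square$

## B Proof of Lemma 4

Give the test point an unseen label and flag. The $N$ examples are then i.i.d. and independent of the test position. Condition on their instances and labels. Let $U^*$ contain the indices where $y\ne h^*(x)$ or $y\notin\{g(x),cl\}$, and put $u=|U^*|$. Let $A^*$ contain the other indices with label $cl$. Then $(A^*,U^*)$ is a candidate, and all of $A^*$ is unconfirmed. Write $\Delta_T=A_T\triangle A^*$.

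**Training mistakes.** Fix $T$. Put $G=T\setminus(A^*\cup U^*)$ and $\Phi=A_T\cap G$. Comparing the maximizer with $(A^*,U^*)$ gives
$$|(A^*\setminus A_T)\cap T|+|U_T|\le|(A_T\setminus A^*)\cap T|+u\le|\Phi|+2u. \tag{6}$$

Let $\mathcal B_t$ be the family of $t$-element sets of the form $A\cap G$, where $(A,U)$ is a candidate with $|U|\le t+2u$. This family does not depend on the flags. By (6), it contains $\Phi$ whenever $|\Phi|=t$.

Fix one such candidate for each member of $\mathcal B_t$. A uniform subset $D\subseteq G$ contains $A\cap G$ and avoids $U$ with probability at least $4^{-t-u}$. In that case $A\cap G\in\mathcal A(z_D)$. Taking expectations gives $|\mathcal B_t|\le4^{t+u}\Pi(t)$.

All of $\Phi$ is unconfirmed, and each index of $G$ is independently unconfirmed with probability $q'$. Thus, for $t>\kappa$,
$$\Pr[|\Phi|=t]\le4^{t+u}\Pi(t)(\beta q)^t\le4^{u-t}.$$
Hence $\mathbb E|\Phi|\le\kappa+u+1$, and (6) yields
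$$\mathbb E\big[|\Delta_T\cap T|+|U_T|\big]\le2\mathbb E|\Phi|+3u\le2\kappa+5u+2. \tag{7}$$
If $q'=0$, then $\Phi$ is empty and the bound is $3u$.

**The vote.** Now fix the flags as well, and let $T$ be a uniform subset of $[N]$. Put
$$r_j=\Pr_T[j\in\Delta_T],\qquad b=d+\mathbb E_T\big[|\Delta_T\cap T|+|U_T|\big].$$
Take $I\subseteq[N]$ of size $i\ge b$. By (4), each value of $U\cap I$ allows at most $(ei/b)^b$ values of $A\cap I$ among the candidates. Every fixed set $D$ satisfies $\mathbb E_T2^{-|D\cap T|}=(3/4)^{|D|}$. Summing over the distinct pairs $(A\cap I,U\cap I)$, with $D=(A\triangle A^*)\cap I$, we obtain
$$\mathbb E_T\sum(b/i)^{|U\cap I|}(4/3)^{|D|}2^{-|D\cap T|}\le(1+b/i)^i(ei/b)^b\le e^b(ei/b)^b.$$
Keep only the term of $(A_T,U_T)$ and apply Jensen's inequality to its logarithm:
$$\ln\tfrac43\sum_{j\in I}r_j\le b+b\ln\tfrac{ei}b+\ln2\cdot\mathbb E_T|\Delta_T\cap T|+\ln\tfrac ib\cdot\mathbb E_T|U_T|\le3b\ln\tfrac{ei}b .$$
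So for $i\ge b$, the $i$-th largest $r_j$ is at most $11(b/i)\ln(ei/b)$. It follows that
$$\sum_jr_j^2\le b+1+121\,b\int_1^\infty\frac{(1+\ln v)^2}{v^2}\,dv\le607\,b.$$

Conditioning on $j\notin T$ at most doubles $r_j$. The vote at a position $j\notin U^*$ is therefore wrong with probability at most $3(2r_j)^2$. The error averaged over positions is $O((u+b)/N)$. Take expectations, using (7) and $\mathbb Eu/N\le R(h^*)+P(y\notin\{g(x),cl\})$. $\square$

## C Proof of Lemma 6

Put all mass on one point, with the label of some hypothesis with probability $1-\nu$ and another label otherwise. Every classifier then has risk at least $\nu$.

Next, changing one label moves the output law by at most $4p$ in total variation. For a curator, (2) bounds a change to or from $cl$ by $p+\delta\le2p$, and any other change consists of two such steps. For a learner that sees $Y$, the observation changes only if $Y$ contains the old or the new label.

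Take a pseudo-cube on points $x_1,\dots,x_d$ and fix its last coordinate. Give each of $x_1,\dots,x_{d-1}$ mass $\theta=1/(8pn)$, and give $x_d$ the remaining mass. Draw the target uniformly from the remaining words.

Fix $j<d$. Group the words that agree outside coordinate $j$, and arrange each group in a cycle. The output laws for a word and its successor have total variation distance at most $4pn\theta=1/2$. Their error probabilities at $x_j$ therefore sum to at least $1/2$. The average risk is thus at least $(d-1)\theta/4\ge d/(64pn)$. $\square$

## D Proof of Lemma 7

Assume $t=\kappa\ge1$, and let $z$, of length $N\le m$, attain $\Pi(t)$. Since $m^t\ge\Pi(t)$, we have $m\ge e^{25}$.

**From sets to words.** Add dummy indices to $[N]$ and split the indices at random into $t$ blocks of size $\lceil N/t\rceil$. A given $t$-element set meets every block with probability at least $t!/t^t\ge e^{-t}$. So for some partition, at least $e^{(24+\alpha)t}$ of the $t$-element sets in $\mathcal A(z)$ meet every block. Two of them differ in some block, so some $j_0\in[N]$ belongs to at most half of them. Discard the sets containing $j_0$, and remove $j_0$ and the dummies from the blocks.

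We obtain blocks $X_1,\dots,X_t$ of size at most $\min\{m,2m/t\}$ and a family
$$F\subseteq X_1\times\dots\times X_t,\qquad\Lambda:=\ln|F|\ge(23+\alpha)t. \tag{8}$$

Given masses on the indices and $a\in F$, define $P_a$ as follows. Draw an index $j$. Return $(x_j,cl)$ if $j\in\{a_1,\dots,a_t\}$, and $(x_j,g_j)$ otherwise. Each $P_a$ is realizable by $\mathcal H$.

**The effect of relabeling.** Obtain $P'$ from $P_a$ by giving the label $g_j$ to some sensitive indices of total mass $\theta$. For any $\delta$-curator and any event $E$ about its output,
$$\Pr_{P_a}[E]\ge\tfrac12\quad\Longrightarrow\quad\Pr_{P'}[E]\ge\tfrac14e^{-4\alpha n\theta}-n\delta. \tag{9}$$
To see this, use the same indices for both samples. With probability at least $3/4$, at most $4n\theta$ labels differ. On that event, apply (2) once for each differing label.

**Regularization.** Let $\mu$ be uniform on $F$. Give each word $a$ the type
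$$w_i=\lceil-\ln\mu(a_i\mid a_1,\dots,a_{i-1})\rceil,\qquad i\le t.$$
Its sum $W=\sum_iw_i$ lies in $[\Lambda,\Lambda+t]$. Summing $e^{(\Lambda+t-W)/4}$ over all nonnegative integer vectors shows that the number of types is at most
$$e^{(\Lambda+t)/4}(1-e^{-1/4})^{-t}\le e^{\Lambda/4+2t}.$$
Fix the most common type, and let $F'$ be the set of its words. Then
$$|F'|\ge e^{3\Lambda/4-2t}. \tag{10}$$
Within $F'$, a prefix of length $i-1$ has at most $e^{w_i}$ possible next symbols, because each has conditional $\mu$-probability at least $e^{-w_i}$.

**Packing.** Let $\pi=t/(16m)$. Give each index of $X_i$ mass $\pi w_i/W$. These masses sum to at most $1/8$, and $j_0$ receives the rest. For $a\in F'$, let $E_a$ be the event that the output has $P_a$-risk at most $\pi/4$.

A classifier in both $E_a$ and $E_{a'}$ errs for one of the two distributions at every index where they differ. Hence $\sum_{i:a_i\ne a_i'}w_i\le W/4$. Given $a$ and the set of differing coordinates, the branching bound leaves at most $e^{W/4}$ choices of $a'$. So every classifier belongs to at most $2^te^{W/4}$ of the events.

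Suppose that $\Pr_{P_a}[E_a]\ge1/2$ for all $a\in F'$. Let $P'$ give every index its label $g_j$. The sensitive mass of $P_a$ is $\pi$, and $4\alpha n\pi\le(1+\alpha)t/4\le W/4$ by (1). So (9) with $\delta=0$ gives $\Pr_{P'}[E_a]\ge e^{-W/4}/4$. Summing over $a$,
$$|F'|\le4\cdot2^te^{W/2}\le e^{\Lambda/2+3t}.$$
Together with (10), this gives $\Lambda\le20t$, contradicting (8). Hence the expected risk under some $P_a$ is at least $\pi/8=t/(128m)$. $\square$

## E Proof of Lemma 9

Use $t=\kappa$ and the family $F$ of (8). Since $m\ge e^{25}$, we have $\rho\ge6$. Put
$$W=\frac{(1+\alpha)t}{2\rho}>1,\qquad k_0=(32\rho)^{16}>e^{84}.$$
For real $k\ge k_0$ and $r\ge0$, the inequality $t\le2\rho W$ gives
$$\sum_{l\le r}\binom tl\le k^{r/16}(1+k^{-1/16})^t\le k^{r/16}e^{W/16}. \tag{11}$$
A *$k$-box* is a product $\prod_jB_j$ with $B_j\subseteq X_j$ and $|B_j|\le k$.

**A dense projection.** We claim that there are a real $k\in[k_0,m]$, a family $G\subseteq F$ inside a $k$-box, and a set $I\subseteq[t]$ with
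$$|I|=i:=\lceil W/\ln k\rceil,\qquad|G_I|>k^{i/4}. \tag{12}$$

Suppose not. Take any nonempty $G\subseteq F$ in a $k$-box with $k\in[k_0,m]$, and note that $k^{i-1}\le e^W\le k^i$. Scan the coordinates of a word $a\in G$ in order, starting with none marked. At coordinate $j$, consider the words of $G$ that agree with $a$ on the coordinates marked so far. List the symbols that have frequency at least $k^{-1/2}$ at $j$ among these words. If $a_j$ is not listed, mark $j$ and replace the list by $\{a_j\}$. The lists form a $\sqrt k$-box containing $a$. This box is determined by the marked coordinates and their symbols.

If $a$ receives at least $i$ marks, then at most a fraction $k^{-i/2}$ of $G$ agrees with it on the first $i$ marks. By (11) and the failure of (12), the fraction of such words is at most
$$\binom tik^{i/4}k^{-i/2}\le k^{-i/8}\le\tfrac12.$$
By (11) again, the other words produce at most $k^{17(i-1)/16}e^{W/16}\le e^{9W/8}$ boxes. So some $\sqrt k$-box contains at least $e^{-2W}|G|$ words of $G$.

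Start with $G=F$ and $k=m$, and repeat this step until $k<k_0$. This takes at most $\rho$ rounds. We reach a $k_0$-box containing at least $e^{-2\rho W}|F|\ge e^{22t}$ words. But (4), with $b=t/\rho$ and $N=tk_0$, allows at most $(e\rho k_0)^{t/\rho}\le e^{15t}$ words. This contradiction proves (12).

**Uncertain coordinates.** Take $k$, $G$, $I$ and the box $\prod_j B_j$ from (12). Let $a$ be uniform on $G_I$, and write $\mathrm{Ent}$ for Shannon entropy. Choose $J\subseteq I$ to maximize $\mathrm{Ent}(a_J)-\frac18|J|\ln k$. Comparing $J$ with $I$ gives $|J|\ge i/8$. Comparing it with $J\setminus\{j\}$ gives
$$\mathrm{Ent}(a_j\mid a_{J\setminus\{j\}})\ge\tfrac18\ln k\qquad(j\in J). \tag{13}$$

**Privacy.** Give each index of $\bigcup_{j\in J}B_j$ mass $\theta=t/(256\rho mi)$. These masses sum to less than $1$, and $j_0$ receives the rest. The distribution $P_a$ now depends only on $a_J$. By (1), $4\alpha n\theta\le W/(32i)\le\frac1{32}\ln k$.

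For $j\in J$ and $v\in B_j$, let $E_{j,v}$ be the event that $v$ is the unique index of $B_j$ at which the output predicts $cl$. For fixed $j$ these events are disjoint. Call $a$ *good at $j$* if $\Pr_{P_a}[E_{j,a_j}]\ge1/2$.

Relabeling only the index $a_j$ gives a distribution $P'$ determined by $a_{J\setminus\{j\}}$. If $a$ is good at $j$, then (9) and $n\delta\le1/k$ give
$$\Pr_{P'}[E_{j,a_j}]\ge\tfrac14k^{-1/32}-\tfrac1k\ge\tfrac18k^{-1/32}.$$
So each value of $a_{J\setminus\{j\}}$ admits at most $8k^{1/32}$ good values of $a_j$. Let $\xi_j$ be the probability that $a$ is not good at $j$. Then
$$\mathrm{Ent}(a_j\mid a_{J\setminus\{j\}})\le\ln2+\ln(8k^{1/32})+\xi_j\ln k.$$
With (13) and $\ln k>84$, this gives $\xi_j\ge1/20$.

Whenever $E_{j,a_j}$ fails, the output errs on mass at least $\theta$ in $B_j$. The average risk is therefore at least $\theta|J|/40\ge t/(81920\rho m)$. $\square$

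## F Proof of Theorem 11

**The class.** Let $t=2^\ell$ be the largest power of two with $w:=t^2\le\frac14\log_2n$. For each level $r\in\{1,2,4,\dots,t\}$, let $\mathbb F^{(r)}$ be the field with $2^{w/r}\ge t$ elements. Let $C_r$ consist of the evaluations of the polynomials of degree less than $r$ at $t$ fixed distinct elements of this field. Then $|C_r|=2^w$, and distinct words of $C_r$ agree in fewer than $r$ positions.

The domain is $[t]\times\prod_r\mathbb F^{(r)}$, of size at most $t\sqrt n$. We call $j$ the *column* of the point $(j,v)$. Each choice of words $c^r\in C_r$ defines a hypothesis. It labels $(j,v)$ with $cl$ if $v^r=c^r_j$ for all $r$, and with $1$ otherwise. Each hypothesis has $t$ sensitive points and $C_t$ is the whole space, so $d=t$.

**Pure privacy.** Repeat every point of the domain $k=\lfloor t(\ell+1)/40\rfloor$ times. For large $n$ the resulting sequence has length at most $m$. Since $\alpha=\ln2$,
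$$\Pi(kt)\ge2^{w(\ell+1)}\ge2^{40kt}\ge e^{(25+\alpha)kt}.$$
Thus $\kappa\ge kt=\Omega(\log n\log\log n)$, and Lemma 7 gives the lower bound.

**The curator.** We use the exponential mechanism [18] and the stability idea of [19]. Suppose that a loss on a finite set $\mathcal Q$ changes by at most one when a label changes. Sample an element with probability proportional to $e^{-\alpha\cdot\mathrm{loss}/4}$. A label change then alters each probability by a factor of at most $e^{\alpha/2}$. Except with probability $\delta$, the sampled loss is within $(4/\alpha)\ln(|\mathcal Q|/\delta)$ of the minimum.

Score each $c\in C_r$ by the number of sensitive examples $(j,v)$ with $v^r=c_j$. Let $\hat c^r$ be a word of highest score, and let $\Gamma_r$ be its lead over the second highest. A label change moves each score by at most one, all in the same direction. So it changes $\Gamma_r$ by at most one, and it preserves $\hat c^r$ if $\Gamma_r\ge2$.

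Put $\Gamma_{2t}=0$ and $\tau=2+(4/\alpha)\ln((\ell+2)/\delta)=O(\log n)$. The curator runs the exponential mechanism twice.

1. It selects $\lambda\in\{1,2,4,\dots,2t\}$ with loss $\max\{0,\ \Gamma_\lambda-\tau,\ \max_{r<\lambda}(\tau-\Gamma_r)\}$.
2. It selects a classifier from $\mathcal Q_\lambda$, with the number of training mistakes as the loss. A member of $\mathcal Q_\lambda$ assigns $cl$ to fewer than $\lambda$ points in distinct columns, each with $v^r=\hat c^r_j$ for all $r<\lambda$. It assigns $1$ elsewhere.

Each chosen column offers at most $2^{2w/\lambda}$ points, so $|\mathcal Q_\lambda|\le2^{t+2w}\le n$.

**Privacy.** The least $\lambda$ with $\Gamma_\lambda\le\tau$ has loss zero. So on every sample, except with probability $\delta$, the selected $\lambda$ satisfies
$$\Gamma_r\ge2\ \ (r<\lambda),\qquad\Gamma_\lambda\le2\tau. \tag{14}$$
For such $\lambda$, changing one label leaves $\mathcal Q_\lambda$ unchanged. Each of the two selections contributes a factor $e^{\alpha/2}$, which proves (2).

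**Risk.** On realizable data, the true word $c^r$ agrees with every sensitive example. Under (14), it therefore equals $\hat c^r$ for all $r<\lambda$.

If $\lambda\le t$, then (14) provides another word of $C_\lambda$ that agrees with all but at most $2\tau$ sensitive examples. That word agrees with $c^\lambda$ in fewer than $\lambda$ columns. Hence fewer than $\lambda$ columns contain all but at most $2\tau$ sensitive examples. This also holds trivially if $\lambda=2t$. So some member of $\mathcal Q_\lambda$ makes at most $2\tau$ training mistakes.

Except with probability $2\delta$, the output thus makes $O(\log n)$ training mistakes and lies in a family of at most $(\ell+2)n$ classifiers determined by the target alone. By the multiplicative Chernoff bound and a union bound, except with probability $1/n$, every member of this family with $O(\log n)$ training mistakes has risk $O(\log n/n)$. The expected risk is therefore $O(\log n/n)$. $\square$
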